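\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=3cm]{geometry}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}

\title{A short proof of the convergence guarantees for\\ RMSProp and ADAM in non-convex optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
De, Mukherjee and Ullah showed that RMSProp and ADAM reach approximately critical points of smooth non-convex functions with bounded gradients. We derive all four of their theorems from one elementary descent lemma, using one short inner-product estimate for each algorithm. For stochastic and deterministic RMSProp we recover their step sizes and constants exactly. For deterministic ADAM we cover their entire parameter range.

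Their ADAM theorem also gives an explicit running time, of order $\epsilon^{-6}$, for one particular step-size schedule. That formula holds for small $\epsilon$ but is false in general. Our proof replaces it by a bound of order $\epsilon^{-5}$, which we show to be sharp for that schedule. With a constant step size the same argument gives $\epsilon^{-2}$.
\end{abstract}

\section{Introduction}

Training a neural net amounts to minimizing an average $f=\frac1k\sum_{p=1}^k f_p$ of non-convex losses. Two standard methods for this are RMSProp \cite{TH} and ADAM \cite{KB}. Both rescale each coordinate of the update by a running estimate of the gradient's size, and ADAM also adds momentum. Each feature can spoil descent. The rescaling is correlated with the sampled gradient, and the momentum can point uphill. Examples of non-convergence are given in \cite{RKK}.

De, Mukherjee and Ullah \cite{DMU} identified settings where convergence holds for every fixed value of the decay parameter $\beta_2$. These are stochastic RMSProp when the gradients of the $f_p$ agree in sign (see also \cite[Theorem 5.3.2]{M}), deterministic RMSProp with or without a shift, and deterministic ADAM with small momentum. They give four separate proofs. Mazumder et al.\ \cite{Maz} later returned to the small-momentum regime and stated an $\epsilon^{-4}$ bound for a constant step size.

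Other analyses reach further by using more machinery. Zou et al.\ \cite{Zou} and D\'efossez et al.\ \cite{Def} need no sign condition. The simplified proof in \cite{Def} introduces a decorrelated pre-conditioner, estimates the resulting error, and sums it with a logarithmic inequality. The bounds in both papers keep a non-vanishing term when $\beta_2$ is fixed, so they do not imply the theorems of \cite{DMU}. The recent estimate of Dereich and Jentzen \cite{DJ} also keeps such a term. For deterministic ADAM, Barakat and Bianchi \cite{BB} obtain the rate $\epsilon^{-2}$, even with large momentum, from a Lyapunov function and conditions on the size and growth of the effective steps. Vaswani, Sun and Babanezhad \cite{VSB} allow unbounded gradients by comparing gradients at nearby iterates. We show that the theorems of \cite{DMU} need none of these devices, and very little of the original computation.

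\paragraph{A summary of our contributions}
\begin{itemize}
\item We give one short proof for all four theorems. For stochastic RMSProp we apply the sign condition \emph{before} taking expectations. This removes the pre-conditioner on each sample path, so its correlation with the gradient never has to be handled. It replaces the explicit conditional expectation and the quadratic forms over pairs of samples in \cite[Lemma A.1]{DMU}.

For ADAM we expand the momentum \emph{once}. The two hypotheses on the parameters then say exactly that the resulting coefficient is positive. This replaces the auxiliary telescoping sequence, the two slack parameters, and the separate re-verification of the step size in \cite{DMU}.

\item We correct the explicit running time in the last sentence of \cite[Theorem 3.4]{DMU}. We prove it for small $\epsilon$, give a counterexample to the unrestricted statement, and find the true order of the running time. Apart from rounding iteration counts up to integers, this is the only assertion in the four theorems that we have to change.
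\end{itemize}

\begin{remark}
Our descent lemma is the classical argument for gradient-related directions; see \cite{BT,BCN}, and \cite{GL} for the non-convex stochastic rate. The bounds on the pre-conditioners, and the idea of weighing the current gradient against the older ones, come from \cite{DMU}, as do close relatives of our two inner-product estimates. Our contribution is their direct derivation and the reduction of everything to a single lemma. The proofs below use no outside result.
\end{remark}

\section{Notations and Pseudocodes}

\begin{definition}{\bf $L$-smoothness.}
A differentiable $f:\R^d\to\R$ is $L$-smooth, where $L>0$, if
\[
f(y)\le f(x)+\ip{\nabla f(x)}{y-x}+\tfrac L2\norm{y-x}^2\qquad\text{for all }x,y\in\R^d .
\]
\end{definition}

As in \cite{DMU}, only this one-sided inequality is required. Both algorithms start at a given point $x_1$. At step $t$ they receive a vector $g_t$ from an oracle and set
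\[
x_{t+1}=x_t-\alpha_tu_t .
\]
We write $G_t=\nabla f(x_t)$, and call the oracle \emph{deterministic} if $g_t=G_t$. In the updates below, $\beta_1,\beta_2\in[0,1)$ and $m_0=v_0=0$, and all operations act coordinatewise.

\paragraph{RMSProp Algorithm} (with shift $\xi\ge0$)
\[
v_t=\beta_2v_{t-1}+(1-\beta_2)(g_t^2+\xi),\qquad u_t=\frac{g_t}{\sqrt{v_t}} .
\]
If $v_{t,i}=0$, which forces $g_{t,i}=0$, we put $u_{t,i}=0$.

\paragraph{ADAM Algorithm} (with shift $\xi>0$)
\[
m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad
v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2,\qquad
u_t=\frac{m_t}{\sqrt{v_t}+\xi}.
\]

\begin{definition}{\bf Criticality.}
Fix $\epsilon>0$. An index $t$ is \emph{critical} if $\E\norm{G_t}^2\le\epsilon^2$. For a deterministic oracle this means $\norm{\nabla f(x_t)}\le\epsilon$. We let $\tau$ be the first critical index, with $\tau=\infty$ if there is none.
\end{definition}

\section{Convergence Guarantees for ADAM and RMSProp}

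Throughout, $f$ is $L$-smooth and has a minimizer $x_*$, and every answer of the oracle has norm at most $\sigma$, where $0<\sigma<\infty$. We put $\Delta_t=\E f(x_t)-f(x_*)$. We assume $\Delta_1>0$, since otherwise $\tau=1$. The letter $T$ denotes a positive integer. Theorems \ref{t1}--\ref{t4} are numbered as in \cite{DMU}.

\begin{theorem}\label{t1}{\bf Stochastic RMSProp (Proof in subsection \ref{p1}).}
Let $f=\frac1k\sum_{p=1}^kf_p$, where each $f_p$ is differentiable and $\norm{\nabla f_p}\le\sigma$. Suppose that for every $x$ and $i$ the numbers $\partial_if_1(x),\dots,\partial_if_k(x)$ are all nonnegative or all nonpositive. Let $g_t=\nabla f_{p_t}(x_t)$, with the $p_t$ independent and uniform on $\{1,\dots,k\}$. If $\xi>0$ and
\[
T\ge\frac{2L\sigma^2(\sigma^2+\xi)\Delta_1}{(1-\beta_2)\xi\,\epsilon^4},
\qquad
\alpha_t=\alpha=\sqrt{\frac{2(1-\beta_2)\xi\Delta_1}{\sigma^2LT}},
\]
then RMSProp satisfies $\min_{t\le T}\E\norm{\nabla f(x_t)}^2\le\epsilon^2$.
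\end{theorem}

\begin{remark}
As in \cite{DMU}, the sign condition is needed only at points that the algorithm can visit.
\end{remark}

With exact gradients no sign condition is needed, and the rate improves.

\begin{theorem}\label{t2}{\bf Deterministic RMSProp with a shift (Proof in subsection \ref{p2}).}
If $\xi>0$ and
\[
T\ge\frac{2L(\sigma^2+\xi)\Delta_1}{(1-\beta_2)\xi\,\epsilon^2},
\qquad
\alpha_t=\alpha=\frac{(1-\beta_2)\xi}{L\sqrt{\sigma^2+\xi}},
\]
then deterministic RMSProp has $\tau\le T$.
\end{theorem}

For the version without a shift we use the same step sizes as the proof in \cite{DMU}.

\begin{theorem}\label{t3}{\bf Deterministic RMSProp without a shift (Proof in subsection \ref{p3}).}
Suppose that $B_\ell\le f\le B_u$. Let $\xi=0$ and $\alpha_t=a/\sqrt t$, for any $a>0$. Then deterministic RMSProp has $\tau\le4r=O(\epsilon^{-4})$, where
\[
r=\left\lceil\frac{\sigma^2}{\epsilon^4}\,
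\max\left\{\frac{aLd}{1-\beta_2},\ \frac{2(B_u-B_\ell)}{a}\right\}^2\right\rceil .
\]
\end{theorem}

For ADAM, \cite{DMU} asserts that suitable step sizes exist and then gives one explicit schedule. Part (i) below shows that a constant step size always suffices. Part (ii) treats their schedule.

\begin{theorem}\label{t4}{\bf Deterministic ADAM (Proof in subsection \ref{p4}).}
\begin{enumerate}
\item[(i)] Let $\beta_1<\frac{\epsilon}{\epsilon+\sigma}$ and $\xi>\frac{\sigma^2\beta_1}{(1-\beta_1)\epsilon-\beta_1\sigma}$, and put
\[
c=\frac{1-\beta_1}{\xi+\sigma}-\frac{\beta_1\sigma}{\xi\epsilon},
\qquad
K=\frac{1-\beta_1}{\xi}+\frac{\beta_1\sigma}{\xi\epsilon}.
\]
Then $c>0$, and deterministic ADAM with $\alpha_t=c/(LK^2)$ has $\tau\le T$ whenever $T\ge 2LK^2\Delta_1/(c\epsilon)^2$.

\item[(ii)] Put $s=\epsilon+2\sigma$, and take
\[
\beta_1=\frac\epsilon s,\qquad \xi=2\sigma,\qquad
\alpha_t=\frac{\norm{g_t}^2}{L(1-\beta_1^t)^2}\cdot\frac{4\epsilon}{3s^2}.
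\]
Then deterministic ADAM has
\[
\tau\le2+\frac{9L(\epsilon+2\sigma)^3\Delta_2}{\epsilon^5}.
\]
If $\epsilon\sigma\le1/81$, then also $\tau\le\max\{2,P\}$, where $P=9L\sigma^2\Delta_2/\epsilon^6$.
\end{enumerate}
\end{theorem}

\begin{remark}
For $\beta_1$ and $\xi$ as in (ii), we have $c=1/(6s)$ and $K=3/(2s)$. By (i), the constant step size $2s/(27L)$ therefore gives $\tau\le\lceil162L\Delta_1/\epsilon^2\rceil$. This is the order obtained in \cite{BB} through a Lyapunov function.
\end{remark}

In \cite{DMU} the running time $P$ is claimed with no restriction on $\epsilon\sigma$. The next proposition shows that a restriction is necessary, and that the first bound in (ii) is sharp up to a constant factor. It plays no part in the convergence proofs.

\begin{proposition}\label{t5}{\bf A matching lower bound (Proof in subsection \ref{p5}).}
For every $L,\epsilon>0$ and $\sigma\ge2\epsilon$, there are a convex $f:\R\to\R$ satisfying our assumptions and a starting point for which the algorithm of Theorem \ref{t4}(ii) has
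\[
\tau\ge2+\frac{3L\sigma^3\Delta_2}{16\epsilon^5}=2+\frac{\epsilon\sigma}{48}\,P .
\]
Here $\Delta_2$ can be arbitrarily large. In particular $\tau>P$ if $\epsilon\sigma\ge48$, for example when $\epsilon=5$ and $\sigma=10$.
\end{proposition}

\begin{remark}
The error in \cite{DMU} lies in the final arithmetic, chiefly where $\beta_1(1-\beta_1)=2\sigma\epsilon/s^2$ is substituted as $2\sigma\epsilon/s$. Recomputed, their argument gives $9Ls^4\Delta_2/(2\epsilon^6)$. Our term $9Ls^3\Delta_2/\epsilon^5$ is smaller than this throughout the non-trivial range $\epsilon<\sigma$.
\end{remark}

\section{Conclusion}

The hypotheses of \cite{DMU} make RMSProp and ADAM ordinary descent methods, in expectation, until a critical index is reached. The sign condition prevents the pre-conditioner from turning any coordinate of the update uphill. The conditions on $\beta_1$ and $\xi$ let the current gradient outweigh the stored momentum. This explanation does not extend to general stochastic oracles or to large momentum, for which we refer to \cite{Def,BB,VSB}.

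\appendix
\begin{center}{\Large Appendix}\end{center}

\section{Proofs of convergence of RMSProp and ADAM}

Each convergence proof supposes that a block of indices contains no critical one, and applies the following lemma to that block.

\begin{lemma}\label{descent}
Let $c>0$ and $r\le T$, and let $\alpha_r,\dots,\alpha_T$ be positive and non-random. Suppose that each $t\in\{r,\dots,T\}$ is non-critical and satisfies
\[
\text{(A)}\quad \E\ip{G_t}{u_t}\ge c\,\E\norm{G_t}^2,
\qquad\qquad
\text{(B)}\quad L\alpha_t\,\E\norm{u_t}^2\le c\,\E\norm{G_t}^2 .
\]
Then $\sum_{t=r}^T\alpha_t<2\Delta_r/(c\epsilon^2)$.
\end{lemma}

\begin{proof}
By smoothness, (A), (B) and non-criticality,
\[
\Delta_t-\Delta_{t+1}
\ge\alpha_t\E\ip{G_t}{u_t}-\frac{L\alpha_t^2}{2}\E\norm{u_t}^2
\ge\frac{c\alpha_t}{2}\E\norm{G_t}^2
>\frac{c\epsilon^2}{2}\alpha_t .
\]
Sum over $t$ and use $\Delta_{T+1}\ge0$.
\end{proof}

\subsection{Proving stochastic RMSProp (Proof of Theorem \ref{t1})}\label{p1}

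\begin{proof}
Put $c=1/\sqrt{\sigma^2+\xi}$ and $b=(1-\beta_2)\xi$. Since $v_{t,i}$ is a convex combination of $v_{t-1,i}$ and $g_{t,i}^2+\xi$, induction gives
\begin{equation}\label{v}
(1-\beta_2)(g_{t,i}^2+\xi)\le v_{t,i}\le\sigma^2+\xi .
\end{equation}
The sign condition gives $G_{t,i}\,g_{t,i}\ge0$ for every $i$. Hence, on every sample path,
\begin{equation}\label{rms}
\ip{G_t}{u_t}=\sum_i\frac{G_{t,i}\,g_{t,i}}{\sqrt{v_{t,i}}}\ge c\,\ip{G_t}{g_t}.
\end{equation}
Since $\E[g_t\mid x_t]=G_t$, taking expectations gives (A).

Suppose that $1,\dots,T$ are all non-critical. The hypotheses read $\alpha^2T=2b\Delta_1/(L\sigma^2)$ and $T\ge2L\sigma^2\Delta_1/(bc^2\epsilon^4)$. Dividing and multiplying them gives, respectively,
\[
\alpha\le\frac{bc\epsilon^2}{L\sigma^2}
\qquad\text{and}\qquad
T\alpha\ge\frac{2\Delta_1}{c\epsilon^2}.
\]
By \eqref{v} we have $\norm{u_t}^2\le\sigma^2/b$, so the first inequality gives (B). The second then contradicts Lemma \ref{descent}.
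\end{proof}

\subsection{Proving deterministic RMSProp with a shift (Proof of Theorem \ref{t2})}\label{p2}

\begin{proof}
Keep $b$ and $c$ as above, so that $\alpha=bc/L$. Since $G_{t,i}\,g_{t,i}=G_{t,i}^2\ge0$, inequality \eqref{rms} holds and gives (A). By \eqref{v} we have $\norm{u_t}^2\le\norm{G_t}^2/b$, which gives (B). The hypothesis on $T$ says that $T\alpha\ge2\Delta_1/(c\epsilon^2)$. By Lemma \ref{descent}, one of $1,\dots,T$ is critical.
\end{proof}

\subsection{Proving deterministic RMSProp without a shift (Proof of Theorem \ref{t3})}\label{p3}

\begin{proof}
Suppose that $r,\dots,4r$ are all non-critical. Coordinates with $v_{t,i}=0$ contribute nothing to either side of \eqref{rms}, so (A) holds with $c=1/\sigma$. By \eqref{v} we have $\norm{u_t}^2\le d/(1-\beta_2)$. For $t\ge r$, the choice of $r$ thus gives $L\alpha_t\norm{u_t}^2\le\epsilon^2/\sigma$, and (B) follows. But
\[
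\sum_{t=r}^{4r}\frac a{\sqrt t}\ge a\sqrt r\ge\frac{2\sigma(B_u-B_\ell)}{\epsilon^2}\ge\frac{2\Delta_r}{c\epsilon^2},
\]
which contradicts Lemma \ref{descent}.
\end{proof}

\subsection{Proving ADAM (Proof of Theorem \ref{t4})}\label{p4}

\begin{proof}
By induction, $0\le v_{t,i}\le\sigma^2$ and $\norm{m_t}\le(1-\beta_1^t)\sigma$. Thus $u_t=D_tm_t$, where $D_t$ is diagonal with entries in $[\frac1{\xi+\sigma},\frac1\xi]$. Write $m_t=(1-\beta_1)g_t+\beta_1m_{t-1}$. At a non-critical index we have $\norm{m_{t-1}}\le\sigma\le\frac\sigma\epsilon\norm{g_t}$. The Cauchy--Schwarz and triangle inequalities then give
\begin{equation}\label{adam}
\ip{g_t}{u_t}\ge\frac{1-\beta_1}{\xi+\sigma}\norm{g_t}^2-\frac{\beta_1}{\xi}\norm{g_t}\norm{m_{t-1}}\ge c\norm{g_t}^2,
\qquad
\norm{u_t}\le K\norm{g_t}.
\end{equation}
The first estimate is (A). Clearing denominators, $c>0$ means
\[
\xi\big((1-\beta_1)\epsilon-\beta_1\sigma\big)>\beta_1\sigma^2,
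\]
which is exactly the pair of hypotheses in (i).

\medskip\noindent
(i) For $\alpha_t=c/(LK^2)$, the second estimate in \eqref{adam} gives (B). The hypothesis on $T$ says that $\sum_{t=1}^T\alpha_t\ge2\Delta_1/(c\epsilon^2)$. By Lemma \ref{descent}, one of $1,\dots,T$ is critical.

\medskip\noindent
(ii) Here $c=\frac2{3s}-\frac1{2s}=\frac1{6s}$. Suppose that $T\ge2$ and that $2,\dots,T$ are all non-critical. Then $\epsilon<\sigma$, so $3\epsilon<s<3\sigma$. Since $\norm{u_t}\le\norm{m_t}/\xi\le(1-\beta_1^t)/2$, we have
\[
L\alpha_t\norm{u_t}^2\le\frac{\epsilon}{3s^2}\norm{g_t}^2\le c\norm{g_t}^2,
\]
which is (B). Each of these steps has $\alpha_t\ge4\epsilon^3/(3Ls^2)$, so Lemma \ref{descent} yields
\[
T-1<\frac{12s\Delta_2}{\epsilon^2}\cdot\frac{3Ls^2}{4\epsilon^3}=\frac{9Ls^3\Delta_2}{\epsilon^5}=:R .
\]
Hence $\tau$ is finite. If $\tau\le2$, both claims hold. Otherwise take $T=\tau-1$ to get $1\le\tau-2<R$, which proves the first claim. It also gives $\tau<3R\le81\epsilon\sigma P$, which proves the second.
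\end{proof}

\subsection{Proving the lower bound (Proof of Proposition \ref{t5})}\label{p5}

\begin{proof}
Take the Huber function
\[
f(x)=\begin{cases}
Lx^2/2, & |x|\le2\epsilon/L,\\
2\epsilon|x|-2\epsilon^2/L, & |x|>2\epsilon/L .
\end{cases}
\]
It is convex and $L$-smooth, its minimum is $0$, and $|f'|\le2\epsilon\le\sigma$. Thus $|u_t|\le|m_t|/\xi\le(1-\beta_1^t)\epsilon/\sigma$. Using $s^2(1-\beta_1^t)\ge2\sigma s\ge4\sigma^2$, one step changes $f$ by at most
\[
2\epsilon\,\alpha_t|u_t|\le\frac{32\epsilon^5}{3L\sigma s^2(1-\beta_1^t)}\le\frac{8\epsilon^5}{3L\sigma^3}=:\delta .
\]
Choose any $x_1$ with $f(x_1)\ge\delta+\epsilon^2/L$, so that $\Delta_2\ge f(x_1)-\delta\ge\epsilon^2/L$. Every point with $|f'(x)|\le\epsilon$ has $f(x)\le\epsilon^2/(2L)\le\Delta_2/2$. So the indices $1$ and $2$ are non-critical, and at least $\Delta_2/(2\delta)$ further steps are needed. This gives $\tau\ge2+\Delta_2/(2\delta)$, as claimed.
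\end{proof}

\end{document}
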